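# Annealing Attains the Gaussian Rate Distortion Bound for Concentrated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global guarantee for annealing two maximal entropy cost functions: Deterministic Annealing with squared error, and Information Distortion across an additive Gaussian channel. The source is a law on $\mathbb R^n$ that satisfies a Poincaré inequality for convex functions with a bounded constant. This includes all memoryless sources on a fixed finite set of reals. Suppose that the cooling is slow and that each optimization returns a local maximum no worse than its initial guess. Then, whichever branches are followed, annealing with $N$ classes produces a hard quantizer whose distortion exceeds the Gaussian distortion rate function at rate $\log N$ by at most $O(n^{2/3})$. For Gaussian data this is the global optimum up to that error. If the source also has bounded Fisher information per letter, $N\approx e^{nR}$ with $R$ large, and $n\to\infty$, then a subset of the annealed codebook is within $O(e^{-R})$ nats per letter of the source's own rate distortion function. Local optimality alone can miss the Gaussian bound by an arbitrarily large factor.

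## 1 Introduction

We study the quality of the solutions that annealing finds for

$$\max_{q\in\Delta}F(q,\beta),\qquad F(q,\beta)=H(T|Y)-\beta D(q). \tag{1}$$

Here $Y$ is a source in $\mathbb R^n$, and $T$ is its representation by $N\ge2$ classes. The set $\Delta$ consists of the quantizers $q_\nu(y)=\Pr(T=\nu\mid Y=y)$, and $D$ is a distortion function. This is the cost function of Deterministic Annealing [2, 3] and of the Information Distortion method [1, 4]. Local maxima refer to the distance $E\sum_\nu|q_\nu(Y)-q'_\nu(Y)|$, and logarithms are natural.

We analyze the following form of annealing. The number $\beta^*$ is defined in section 2.3.

**Algorithm 1** *Fix $0<\delta\le1$. Start from the uniform quantizer $q_0$ and any $0<\beta_0\le\beta^*$. For $k\ge0$ repeat:*

1. *$\beta$-step: choose $\beta_k<\beta_{k+1}\le(1+\delta)\beta_k$, in such a way that $\beta_k\to\infty$.*
2. *Initial guess: take $q^{(0)}_{k+1}$ proportional to $q_k^{\,\beta_{k+1}/\beta_k}$. This keeps the codewords and changes the temperature.*
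3. *Optimization: let $q_{k+1}$ be any local maximizer of $F(\cdot,\beta_{k+1})$ whose value is at least that of $q^{(0)}_{k+1}$.*

We call any such sequence a *run*. The choice of branch at a bifurcation, and of the landing point after a first order transition, may be adversarial.

Much is known about the local behavior of runs. Rose, Gurewitz and Fox found the temperature at which a cluster splits [2], and Rose related these transitions to the Shannon lower bound [5]. Parker, Gedeon and Dimitrov determined the symmetry breaking directions and found subcritical branches [1, 6, 7]. Agmon developed root tracking for the Information Bottleneck [8].

This work does not say how good the end of a run is. Locally optimal scalar quantizers of a log-concave density are unique [9], but Gaussian vector quantizers already have several local optima in dimensions two and three [10]. The related Information Bottleneck problem is NP-hard [11].

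We show that in high dimension every run ends well, provided the source is concentrated.

- Every run reaches the Gaussian distortion rate function at the full rate $\log N$, up to an error that is $o(n)$ as $\delta\to0$ (Theorem 5). For Gaussian sources, annealing is therefore asymptotically globally optimal (Corollary 6).
- This is a property of annealing. The same cost function can have local maxima that are worse by any constant factor (Proposition 7).
- For sources with bounded Fisher information per letter, discarding rarely used codewords leaves a code that approaches the true rate distortion function at high rate (Theorem 8).

Lapidoth showed that random Gaussian codebooks attain the Gaussian bound on non-Gaussian sources [12]. We know of no earlier proof that annealing does so.

The proof has two parts. While a quantizer is soft, its stability forces the distortion below the reverse water-filling value, by a form of the splitting criterion of [2]. Integrating this inequality over $\beta$ shows that the quantizer cannot become hard until it is good. Integrating a Hessian bound along a path is similar in spirit to Subag's work on spin glasses [13].

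## 2 The cost functions

### 2.1 The source

Let $Y$ have mean zero and covariance $\Sigma\ne0$. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues, $v_1,\dots,v_n$ for orthonormal eigenvectors, and $\tau$ for the trace. We call $Y$ *$\kappa$-concentrated* if $Ee^{a|Y|}<\infty$ for some $a>0$ and

$$\operatorname{Var}g(Y)\le\kappa\,E|\nabla g(Y)|^2 \tag{2}$$

for all smooth convex $g$ of at most quadratic growth. The following examples are standard [14, Chapter 3].

- A Gaussian source has $\kappa=\lambda_1$.
- Independent coordinates, each confined to an interval of length $a$, give $\kappa=a^2$.
- Independent coordinates that each satisfy the Poincaré inequality with constant $\kappa$, such as Laplace or logistic variables, give the same $\kappa$.

A linear filter $A$ multiplies $\kappa$ by at most $\|A\|^2$. Linear $g$ show that $\lambda_1\le\kappa$. We put

$$\sigma=\sqrt{\kappa\tau},\qquad \omega=8\kappa^{1/3}\tau^{2/3}\le8\kappa n^{2/3}.$$

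### 2.2 The distortion function $D(q)$

Let $c_\nu=E[Y\mid T=\nu]$. We treat two distortions together.

**(S) Squared error.** Here $D(q)=\frac12E|Y-c_T|^2$. A codeword is a point $c$, with loss $\ell(y)=\frac12|y-c|^2$. The centroid of class $\nu$ is $c_\nu$.

**(I) Information distortion.** Let $X=Y+W$, where $W$ is standard Gaussian and independent of $(Y,T)$. Here $D(q)=I(X;Y)-I(X;T)$, so (1) differs from the cost $H(T|Y)+\beta I(X;T)$ of [1] by a term independent of $q$. A codeword is a probability density $f$, with loss $\ell(y)=KL(\varphi_y\|f)$, where $\varphi_y$ is the density of $y+W$. The centroid of class $\nu$ is the density $f_\nu$ of $X$ given $T=\nu$.

An empty class is given the centroid of the whole source. In both cases, any codebook with losses $\ell_1,\dots,\ell_N$ satisfies

$$D(q)\le E\ell_T(Y),\quad\text{with equality for the centroids of }q. \tag{3}$$

The loss of a centroid is smooth and satisfies

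$$\ell\ge0,\qquad \nabla^2\ell\preceq I,\qquad|\nabla\ell|^2\le2\ell. \tag{4}$$

In case (I), the Hessian bound holds because $\log f_\nu(x)+|x|^2/2$ is the logarithm of a Laplace transform, hence convex, and $\ell(y)=-E\log f_\nu(y+W)+\text{const}$. The gradient bound follows from $0\le\ell(y-\nabla\ell(y))\le\ell(y)-\frac12|\nabla\ell(y)|^2$.

For a codebook and $b>0$, define the soft minimum and the *Gibbs quantizer* by

$$u_b=-\frac1b\log\sum_\nu e^{-b\ell_\nu},\qquad q^b_\nu=e^{-b(\ell_\nu-u_b)}.$$

With $u_\infty=\min_\nu\ell_\nu$ we have $u_\infty-(\log N)/b\le u_b\le u_\infty$. The Gibbs variational principle states that every quantizer satisfies

$$E\ell_T(Y)-H(T|Y)/b\ \ge\ Eu_b(Y),\quad\text{with equality exactly for }q^b. \tag{5}$$

We will work with the free energy

$$U(q,\beta)=-F(q,\beta)/\beta=D(q)-H(T|Y)/\beta .$$

By (3) and (5), $U(q^b,b)\le Eu_b$.

The *hardening* $\hat q$ of $q$ sends $y$ to a class with the largest $q_\nu(y)$. If $q$ is a Gibbs quantizer, then $D(\hat q)\le Eu_\infty$ by (3).

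### 2.3 Rate distortion

Define a function $\rho$, a water level $\theta$ and a critical value $\beta^*$ as follows.

| | $\rho(x)$ | $\theta(\beta)$ | $\beta^*$ |
|---|---|---|---|
| (S) | $x/2$ | $1/\beta$ | $1/\lambda_1$ |
| (I) | $\frac12\log(1+x)$ | $1/(\beta-1)$, or $\infty$ if $\beta\le1$ | $1+1/\lambda_1$ |

Reverse water-filling gives the distortion and rate

$$d(\beta)=\sum_j\rho\big(\min(\lambda_j,\theta(\beta))\big),\qquad r(\beta)=\frac12\sum_j\log_+\frac{\lambda_j}{\theta(\beta)}.$$

Both are constant for $\beta\le\beta^*$, and $r'=-\beta d'$ except at finitely many points. The *Gaussian distortion rate function* $D_G$ is defined by $D_G(r(\beta))=d(\beta)$. It is convex, with slope $-1/\beta$ at $r(\beta)>0$.

If $Y$ is Gaussian, every quantizer satisfies

$$D(q)\ge D_G(I(Y;T)). \tag{6}$$

In case (S) this is the Gaussian rate distortion theorem [15]. In case (I) it is the solution of the Gaussian Information Bottleneck [16].

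Let $\beta_N$ solve $r(\beta_N)=\log N$. Our benchmark for the free energy is

$$U^*(\beta)=\min_{0\le s\le\log N}\Big[D_G(s)+\frac{s-\log N}{\beta}\Big]=d(\bar\beta)+\frac{r(\bar\beta)-\log N}{\beta},$$

where $\bar\beta=\min(\beta,\beta_N)$. It is nondecreasing in $\beta$, and

$$U^*(\beta)\le D_G(\log N),\qquad (\beta U^*)'=d(\bar\beta)\ge d(\beta). \tag{7}$$

Finally, for any source and any quantizer, let $e_j=E\,(v_j\cdot(Y-c_T))^2$. Then $e_j\le\lambda_j$, and

$$D(q)\le\sum_j\rho(e_j)\le d(\beta^*)\le\tau/2. \tag{8}$$

In case (S) the first inequality is an equality. In case (I), write $h$ for differential entropy. Then $D(q)=h(X|T)-h(W)$ and $h(X|T)\le h(X-c_T)\le\frac12\sum_j\log(2\pi e(1+e_j))$.

## 3 Analyzing the algorithm

Throughout this section $Y$ is $\kappa$-concentrated, and $D$ is either (S) or (I).

### 3.1 Stability of local solutions

The first lemma uses only perturbations of a single codeword.

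**Lemma 2** *Let $q$ be a local maximizer of $F(\cdot,\beta)$. Then $q$ is almost surely the Gibbs quantizer of its centroids, $U(q,\beta)=Eu_\beta$, and*

$$D(q)\le d(\beta)+\tfrac12E\big[q_T(Y)\,|Y-c_T|^2\big]. \tag{9}$$

*Proof.* Fix the centroids of $q$. By (3), the concave functional $H(T|Y)-\beta E\ell_T(Y)$ lies below $F$ and equals it at $q$. So $q$ is a local, and hence a global, maximizer of this functional. The first two claims follow from (5).

Fix a class $\nu$ and a unit vector $v$. In case (S), move $c_\nu$ to $c_\nu+tv$. In case (I), multiply $f_\nu(x)$ by $e^{tv\cdot(x-c_\nu)}$ and normalize, which is possible for small $t$. In both cases the loss becomes

$$\ell_\nu(y)-t\,v\cdot(y-c_\nu)+\Lambda(t),\qquad\Lambda(0)=\Lambda'(0)=0.$$

Here $\Lambda''(0)=1$ in case (S), and $\Lambda''(0)=1+\operatorname{Var}(v\cdot Y\mid T=\nu)$ in case (I).

The Gibbs quantizer of the perturbed codebook tends to $q$ as $t\to0$, and its free energy is at most the perturbed value of $Eu_\beta$. Hence $Eu_\beta$ has a local minimum at $t=0$. Differentiating twice, with dominated convergence, gives

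$$\beta\,E\big[q_\nu(Y)(1-q_\nu(Y))\,(v\cdot(Y-c_\nu))^2\big]\le\Pr(T=\nu)\,\Lambda''(0).$$

Take $v=v_j$, sum over $\nu$, and put $s_j=E[q_T(Y)(v_j\cdot(Y-c_T))^2]$.

- In case (S) we get $\beta(e_j-s_j)\le1$, that is, $e_j\le\theta+s_j$.
- In case (I) we get $\beta(e_j-s_j)\le1+e_j$. For $\beta>1$ this is $1+e_j\le(1+\theta)(1+s_j)$.

In either case $\rho(e_j)\le\rho(\theta)+s_j/2$, which is trivial when $\theta=\infty$. Since also $e_j\le\lambda_j$, we have $\rho(e_j)\le\rho(\min(\lambda_j,\theta))+s_j/2$. Sum over $j$ and apply (8). ∎

### 3.2 Freezing

The last term in (9) is small when no class takes a large share of a typical point. We show that concentration leaves only one alternative. Write $\operatorname{sd}$ for standard deviation.

**Lemma 3** *Take a finite family of losses satisfying (4), and let $0<b\le\infty$. Put $L=E\sum_\nu q_\nu^b\ell_\nu$ if $b<\infty$, and $L=Eu_\infty$ if $b=\infty$. Then*

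$$\operatorname{sd}(u_b(Y))\le2\sigma+\sqrt{2\kappa L}.$$

*Proof.* Let $b<\infty$. The function

$$\frac{|y|^2}2-u_b(y)=\frac1b\log\sum_\nu e^{b(|y|^2/2-\ell_\nu(y))}$$

is convex. Since $\nabla u_b=\sum_\nu q^b_\nu\nabla\ell_\nu$, (4) gives $E|\nabla u_b|^2\le2L$. By (2), the displayed function has standard deviation at most $\sigma+\sqrt{2\kappa L}$. Also $\operatorname{sd}(|Y|^2/2)\le\sigma$ by (2). This proves the claim for finite $b$. The case $b=\infty$ follows by uniform convergence. ∎

Let $q$ be the Gibbs quantizer of its centroids at $\beta$. We call $q$ *frozen* if

$$E\big[-\log\max_\nu q_\nu(Y)\big]\le\beta\omega,\quad\text{or equivalently}\quad Eu_\infty\le U(q,\beta)+\omega. \tag{10}$$

This always holds when $\beta\ge(\log N)/\omega$.

**Lemma 4** *A local maximizer $q$ of $F(\cdot,\beta)$ that is not frozen satisfies $D(q)\le d(\beta)+\omega$.*

*Proof.* If $\beta\le\beta^*$ or $\kappa>\tau$, the claim follows from (8). Otherwise $1/\beta\le\lambda_1\le\sigma\le\omega/8$.

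Let $Z=u_\infty(Y)-u_\beta(Y)\ge0$, so that $\max_\nu q_\nu(Y)=e^{-\beta Z}$. By hypothesis $EZ>\omega$. Lemma 3 applies to both terms of $Z$ with $L\le D(q)\le\tau/2$, so $\operatorname{sd}(Z)\le6\sigma$. Chebyshev's inequality and the bound $e^{-x/2}\le3/x^2$ give

$$Eq_T(Y)\le\Pr(Z\le\omega/2)+e^{-\beta\omega/2}\le147\sigma^2/\omega^2.$$

Next,

$$\tfrac12|Y-c_T|^2\le|Y|^2+E[\,|Y|^2\mid T].$$

Each term $V$ on the right has mean $\tau$ and standard deviation at most $2\sigma$. Hence $E(V-\tau)_+\le\sigma$, and $E[q_T(Y)V]\le\tau Eq_T(Y)+\sigma$. Since $\omega^3=512\tau\sigma^2$, (9) yields

$$D(q)-d(\beta)\le\frac{294\,\tau\sigma^2}{\omega^2}+2\sigma\le\Big(\frac{294}{512}+\frac14\Big)\omega<\omega.\qquad∎$$

### 3.3 The Gaussian bound

For a run, write $U_k=U(q_k,\beta_k)$, and let $K$ be the first index at which $q_K$ is frozen. It exists because $\beta_k\to\infty$.

**Theorem 5** *Let $Y$ be $\kappa$-concentrated, let $D$ be (S) or (I), and let $N\ge2$.*

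*(a) Every run satisfies $U_k\le U^*(\beta_k)+\omega+\delta\tau/2$ for $k\le K$, and*

$$D(\hat q_K)\le D_G(\log N)+2\omega+\delta\tau/2 .$$

*(b) Suppose that the schedule is geometric, $\beta_{k+1}=(1+\delta)\beta_k$, and put*

$$\mathcal E=\frac{\delta\tau}2+\frac{3\omega}{\delta}\Big(1+\log\big(1+\tfrac\tau\omega\big)\Big).$$

*Then every run satisfies, for all $k\ge0$,*

$$U_k\le U^*(\beta_k)+\mathcal E,\qquad D(\hat q_k)\le D(q_k)\le D_G(\log N)+\mathcal E+\frac{\log N}{\beta_k}.$$

Neither $\omega$ nor $\mathcal E$ depends on $N$. For bounded $\kappa$, the error in (a) is $O(n^{2/3})$ whenever $\delta\le n^{-1/3}$. In (b), the choice $\delta=n^{-1/6}$ gives $\mathcal E=O(n^{5/6}\log n)$.

*Proof.* Put $\alpha_k=1-\beta_k/\beta_{k+1}\le\delta$ and $x_k=U_k-U^*(\beta_k)$. By (8), $x_0=D(q_0)-d(\beta^*)\le0$.

Each $q_k$ is the Gibbs quantizer of its centroids. This is clear for $k=0$ and follows from Lemma 2 for $k\ge1$. The initial guess $q^{(0)}_{k+1}$ is the Gibbs quantizer of the same codebook at $\beta_{k+1}$. Step 3 therefore gives $U_{k+1}\le Eu_{\beta_{k+1}}$, computed with the centroids of $q_k$. We bound this in two ways, using (5) with $q_k$ for the first:

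$$U_{k+1}\le(1-\alpha_k)U_k+\alpha_kD(q_k),\qquad U_{k+1}\le Eu_\infty . \tag{11}$$

Since $d$ is nonincreasing, integrating (7) gives

$$U^*(\beta_{k+1})\ge(1-\alpha_k)U^*(\beta_k)+\alpha_kd(\beta_{k+1}).$$

If $q_k$ is not frozen, then $D(q_k)\le d(\beta_k)+\omega$, by Lemma 4 for $k\ge1$ and by (8) for $k=0$. For such $k$, subtracting the last display from the first inequality in (11) gives

$$x_{k+1}\le\max(x_k,\omega)+\delta\big(d(\beta_k)-d(\beta_{k+1})\big). \tag{12}$$

The last terms of (12) sum to at most $\delta\tau/2$. So $x_k\le\omega+\delta\tau/2$ for $k\le K$. By (10), $D(\hat q_K)\le U_K+\omega$. Together with (7), this proves (a).

For (b), let $\alpha=\delta/(1+\delta)\ge\delta/2$ and $z_k=(\log N)/\beta_k$. Since $D(q_k)-U_k\le z_k$, (11) gives

$$U_{k+1}\le U_k+\alpha z_k=U_k+z_k-z_{k+1}.$$

Thus $U_k+z_k\le U_0+z_0=D(q_0)\le\tau/2$. By (10), $U_K\ge-\omega$, so $z_K\le\tau/2+\omega$.

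If $q_k$ is frozen, the second inequality in (11) also gives $U_{k+1}\le U_k+\omega$. As $U^*$ is nondecreasing, $x_{k+1}\le x_k+\min(\omega,\alpha z_k)$. These increments total at most

$$\sum_{k\ge K}(z_k-z_{k+1})\min\Big(\frac{\omega}{\alpha z_k},1\Big)\le\int_0^{z_K}\min\Big(\frac\omega{\alpha z},1\Big)dz\le\frac{2\omega}\delta\Big(1+\log\big(1+\tfrac\tau\omega\big)\Big).$$

All other steps obey (12). Hence $x_k\le\mathcal E$ for every $k$. Finally, $D(\hat q_k)\le Eu_\infty\le D(q_k)\le U_k+z_k$. ∎

**Corollary 6** *Let $Y$ be Gaussian, and take $\kappa=\lambda_1$. In every run, $D(\hat q_K)$ is within $2\omega+\delta\tau/2$ of the least distortion of any quantizer with $N$ classes. With the geometric schedule, every iterate satisfies*

$$F(q_k,\beta_k)\ge\sup_{q\in\Delta}F(q,\beta_k)-\beta_k\mathcal E .$$

*Proof.* Every quantizer has $I(Y;T)\le\log N$ and $H(T|Y)\le\log N-I(Y;T)$. By (6), $D(q)\ge D_G(\log N)$ and $U(q,\beta)\ge U^*(\beta)$. Apply Theorem 5. ∎

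For example, let $Y$ be Gaussian with $\Sigma=\lambda I$, let $N=\lceil e^{nR}\rceil$, and let $\delta\to0$ as $n\to\infty$. In case (S), the mean squared error per letter of $\hat q_K$ tends to Shannon's value $\lambda e^{-2R}$. In case (I), the retained information per letter tends to the optimal value $\frac12\log\frac{1+\lambda}{1+\lambda e^{-2R}}$.

The corollary also bounds the damage that first order transitions, such as those found in [1], can do on Gaussian data. However many of them a run with the geometric schedule meets, its free energy stays within $\mathcal E$ of the global minimum.

The Gaussian source with covariance $\Sigma$ is itself $\kappa$-concentrated. So no design method can guarantee less than $D_G(\log N)$ over the class of sources in Theorem 5.

### 3.4 The local solutions that annealing avoids

The conclusion of Theorem 5 fails for local maximizers in general.

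**Proposition 7** *Let $A$ consist of $M\ge3$ equally spaced points from $-1$ to $1$, and let $n$ be even. Let $Y$ be uniform on $A^n$, let $N=M^{n/2}$, and use (S). Then $Y$ is $4$-concentrated and $D_G(\log N)=\tau/(2M)$. For all sufficiently large $\beta$, there is a local maximizer of $F(\cdot,\beta)$ whose hardening has distortion $\tau/4$.*

*Proof.* The first two claims follow from section 2.1 and from $D_G(s)=\frac\tau2e^{-2s/n}$.

Let $c^0$ be the codebook $\{(a,0):a\in A^{n/2}\}$. Each point of $A^n$ has a unique nearest codeword, and each codeword is the centroid of its cell. On a small closed ball $B$ of codebooks around $c^0$ the cells do not change, so

$$Eu_\infty=\frac\tau4+\frac1{2N}\sum_\nu|c_\nu-c^0_\nu|^2 .$$

Since $u_\beta\to u_\infty$ uniformly, a minimizer $c^\beta$ of $Eu_\beta$ over $B$ is interior for large $\beta$. By stationarity, it is the centroid codebook of its Gibbs quantizer $q^\beta$.

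Any $q$ near $q^\beta$ has its centroids in $B$. By (3) and (5), $U(q,\beta)\ge\min_BEu_\beta=U(q^\beta,\beta)$. So $q^\beta$ is a local maximizer. Its hardening has the cells of $c^0$. ∎

As $n\to\infty$ and $\delta\to0$, the output $\hat q_K$ of every run beats this local solution by a factor of at least $M/2-o(1)$.

### 3.5 Smooth sources at high rate

For a non-Gaussian source the true benchmark is its own rate distortion function

$$R_Y(D_0)=\inf\{I(Y;T):D(q)\le D_0\},$$

where any number of classes is allowed. A quantizer with distortion $D_0$ needs at least $e^{R_Y(D_0)}$ classes.

Suppose that $Y$ has a density $p$ with finite Fisher information $\mathcal J(Y)=4\int|\nabla\sqrt p|^2=E|\nabla\log p(Y)|^2$. Define the entropy powers $\mathcal P(Y)=e^{2h(Y)/n}/2\pi e$ and $\mathcal P(Y|T)=e^{2h(Y|T)/n}/2\pi e$.

We use two classical results [17]. Stam's inequality states that $\mathcal P(Y)\ge n/\mathcal J(Y)$. The entropy power inequality states that $\mathcal P(Y+W)\ge\mathcal P(Y)+1$. Every quantizer satisfies the Shannon lower bound

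$$D(q)\ge n\rho\big(\mathcal P(Y|T)\big)=n\rho\big(\mathcal P(Y)\,e^{-2I(Y;T)/n}\big). \tag{13}$$

In case (S) this is the Gaussian maximum entropy bound. In case (I), apply the entropy power inequality in each class and use the convexity of $t\mapsto\log(1+e^t)$.

For a set $S$ of classes, let $\hat q_S$ send $y$ to the class in $S$ to which $q_K$ gives the largest weight.

**Theorem 8** *Fix $\kappa,J>0$ and $R\ge1+\frac12\log(1+\kappa)$. For each $n$, let $Y$ be $\kappa$-concentrated with $\mathcal J(Y)\le nJ$, and let $N=\lceil e^{nR}\rceil$. Let $D$ be (S) or (I), and let $\delta\to0$ as $n\to\infty$. Then for every run there is a set $S$ of classes with*

$$D(\hat q_S)\le D_G(\log N)+o(n),$$

$$\log|S|\le R_Y\big(D(\hat q_S)\big)+2(1+\kappa)(1+\sqrt J)\,e^{-R}\,n+o(n).$$

*The $o(n)$ terms are uniform over sources and runs.*

The excess rate per letter thus vanishes exponentially in $R$. By comparison, entropy coded scalar quantization with squared error loses $\frac12\log(\pi e/6)$ per letter at high rate [18].

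*Proof.* Write $\beta=\beta_K$ and $\theta=\theta(\beta)$. All losses below are those of the centroids of $q_K$. We have $\tau=O(n)$, $\sigma=O(\sqrt n)$ and $\omega=O(n^{2/3})$.

*Step 1: the freezing temperature.* Let $k=\max(K-1,0)$. By (11), Lemma 4 and (8),

$$U_K\le D(q_k)\le d(\beta_k)+\omega\le n\rho(\theta(\beta_k))+\omega. \tag{14}$$

By (13) and Stam's inequality, $D(q_k)\ge n\rho(N^{-2/n}/J)$. Hence $\theta(\beta_k)$ is bounded away from zero. So $\beta=O(1)$, and $\theta$ is bounded away from zero too.

In the other direction, (10) and Theorem 5(a) give $-\omega\le U_K\le U^*(\beta)+o(n)$. It follows that

$$\log N\le r(\beta)+\beta d(\beta)+o(n).$$

For $\beta<\beta_N$ this is the formula for $U^*$, and for $\beta\ge\beta_N$ it is trivial.

Now $r(\beta)\le\frac n2\log_+(\kappa/\theta)$. In case (S), $\beta d(\beta)\le n/2$. In case (I), $\beta d\le d+d/\theta\le\frac n2\log(1+\kappa)+\frac n2$. Therefore

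$$2R\le\log_+(\kappa/\theta)+1+\log(1+\kappa)+o(1).$$

By the assumption on $R$, for large $n$,

$$\sqrt\theta\le2(1+\kappa)e^{-R}. \tag{15}$$

Since $\theta$ is bounded and $\delta\to0$, we have $\theta(\beta_k)=\theta+o(1)$. Thus (14), Theorem 5(a) and (7) give

$$U_K\le\min\{n\rho(\theta),\,D_G(\log N)\}+o(n). \tag{16}$$

*Step 2: slight further cooling.* Let $\gamma=n^{-1/9}$ and $b=(1+\gamma)\beta$. From now on $T$ is drawn from the Gibbs quantizer $q^b$. Put $L=E\ell_T(Y)$ and $H=H(T|Y)$. By (5) and (10),

$$L-H/b=Eu_b\le U_K+\omega,\qquad L-H/\beta\ge U_K.$$

Subtracting, and using $1/\beta-1/b=\gamma/b$, gives $H/b\le\omega/\gamma$. Consequently $H=o(n)$ and $L\le U_K+o(n)\le n\theta/2+o(n)$.

*Step 3: the entropy of $T$.* The density of $Y$ given $T=\nu$ is proportional to $p\,q^b_\nu$. Since $\sum_\nu\nabla q_\nu^b=0$, the average Fisher information of these densities is

$$\bar{\mathcal J}=\mathcal J(Y)+b^2E\sum_\nu q^b_\nu|\nabla\ell_\nu-\nabla u_b|^2 .$$

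Differentiating $\nabla u_b=\sum_\nu q_\nu^b\nabla\ell_\nu$ and using (4), we find

$$0\le b\sum_\nu q^b_\nu|\nabla\ell_\nu-\nabla u_b|^2=\sum_\nu q_\nu^b\operatorname{tr}\nabla^2\ell_\nu-\operatorname{tr}\nabla^2u_b\le n-\operatorname{tr}\nabla^2u_b .$$

Integration by parts gives

$$E[n-\operatorname{tr}\nabla^2u_b]=n+E[\nabla u_b\cdot\nabla\log p]\le n+\sqrt{2LnJ}.$$

To justify this, insert cutoffs that increase to $1$ and have gradients tending uniformly to $0$. The integrand on the left is nonnegative, and $E|\nabla u_b|^2\le2L$.

Stam's inequality in each class and Jensen's inequality give $\mathcal P(Y|T)\ge n/\bar{\mathcal J}$. Since $\beta\theta\le1+\theta$,

$$\frac{\theta}{\mathcal P(Y|T)}\le J\theta+(1+\theta)(1+\sqrt{J\theta})+o(1)\le(1+\sqrt\theta)^2(1+\sqrt{J\theta})^2+o(1).$$

Now $H(T)=H+\frac n2\log\big(\mathcal P(Y)/\mathcal P(Y|T)\big)$, so

$$H(T)\le\frac n2\log\frac{\mathcal P(Y)}\theta+(1+\sqrt J)\sqrt\theta\,n+o(n). \tag{17}$$

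*Step 4: discarding rare classes.* Let

$$S=\{\nu:\Pr(T=\nu)\ge e^{-(1+\gamma)H(T)}\}. \tag{18}$$

Then $\log|S|\le H(T)+\gamma\log N=H(T)+o(n)$. Markov's inequality, applied to the negative logarithm of the class probability, gives $\Pr(T\in S)\ge\gamma/2$.

Put $\ell_S=\min_{\nu\in S}\ell_\nu$, and note that $\ell_S\ge u_b$. On the event $T\in S$ we have $\ell_S\le\ell_T$. The variable $\ell_T-u_b$ is nonnegative with mean $H/b\le\omega/\gamma$. Hence

$$\frac\gamma2\,E(\ell_S-u_b)\le E\big[(\ell_S-u_b)1_{T\in S}\big]+\operatorname{sd}(\ell_S-u_b)\le\frac\omega\gamma+O(\sqrt n)+\sqrt{2\kappa E\ell_S},$$

where Lemma 3 was applied to $u_b$ and to $\ell_S$.

Recall that $Eu_b\le U_K+\omega\le O(n)$. The last display therefore shows first that $E\ell_S=O(n)$, and then that

$$D(\hat q_S)\le E\ell_S\le U_K+O(n^{8/9}).$$

With (16), this proves the first claim. It also gives $D(\hat q_S)\le n\rho(\theta)+o(n)$, so (13) yields

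$$R_Y(D(\hat q_S))\ge\frac n2\log\frac{\mathcal P(Y)}{\theta}-o(n).$$

Comparing this with (17) and using (15) proves the second claim. ∎

## 4 An algorithm with a guarantee

The results combine into the following design procedure. The parentheses point to the supporting sections.

**Algorithm 9** *Given a $\kappa$-concentrated source, a distortion (S) or (I), and $N$ classes, take $\beta_0=\beta^*$ and $\delta=n^{-1/3}$.*

1. *(3.2) Run Algorithm 1 with $\beta_{k+1}=(1+\delta)\beta_k$ until the test (10) succeeds.*
2. *(3.3) Harden the last quantizer. Its distortion is at most $D_G(\log N)+17\kappa n^{2/3}$.*
3. *(3.5) Under the hypotheses of Theorem 8, keep only the classes (18).*

For a memoryless source at a fixed rate, the procedure makes $O(n^{1/3}\log n)$ $\beta$-steps, although the number of classes is exponential in $n$. It does not need to locate any bifurcation or to compare branches.

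We have not bounded the work needed to reach a local maximizer at each temperature. The proofs use the maximal entropy form (1), and they do not cover the Information Bottleneck cost, in which $-I(Y;T)$ replaces $H(T|Y)$. For non-Gaussian sources we do not claim that annealing attains $R_Y$ exactly at a fixed rate, and we do not know whether Theorem 8 holds without discarding classes.

## References

[1] A. E. Parker, T. Gedeon, and A. G. Dimitrov. Annealing and the rate distortion problem. *Advances in Neural Information Processing Systems* 15, 969–976, 2003.

[2] K. Rose, E. Gurewitz, and G. C. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 65:945–948, 1990.

[3] K. Rose. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE*, 86:2210–2239, 1998.

[4] A. G. Dimitrov and J. P. Miller. Neural coding and decoding: communication channels and quantization. *Network: Computation in Neural Systems*, 12:441–472, 2001.

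[5] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory*, 40:1939–1952, 1994.

[6] A. E. Parker, A. G. Dimitrov, and T. Gedeon. Symmetry breaking in soft clustering decoding of neural codes. *IEEE Trans. Inform. Theory*, 56:901–927, 2010.

[7] A. E. Parker, T. Gedeon, and A. G. Dimitrov. The lack of convexity of the relevance-compression function. arXiv:2204.10957, 2022.

[8] S. Agmon. The Information Bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790, 2023.

[9] J. C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory*, 29:42–47, 1983.

[10] R. M. Gray and E. D. Karnin. Multiple local optima in vector quantizers. *IEEE Trans. Inform. Theory*, 28:256–261, 1982.

[11] R. Bruno and U. Vaccaro. The Information Bottleneck and the Privacy Funnel are NP-hard. arXiv:2610.22272, 2026.

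[12] A. Lapidoth. On the role of mismatch in rate distortion theory. *IEEE Trans. Inform. Theory*, 43:38–47, 1997.

[13] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74:1021–1044, 2021.

[14] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[16] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *J. Mach. Learn. Res.*, 6:165–188, 2005.

[17] A. Dembo, T. M. Cover, and J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37:1501–1518, 1991.

[18] H. Gish and J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Inform. Theory*, 14:676–683, 1968.
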